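\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Comparison of proper weak regular multisplittings of arbitrary semimonotone matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Giri and Mishra showed that a proper weak regular multisplitting of a semimonotone matrix $A$ induces a proper weak regular splitting, and they compared the spectral radii of two such multisplittings. Their hypothesis on the weights forces $A$ to have full column rank, and the comparison also requires $A\ge0$. We study proper weak regular multisplittings of any nonzero semimonotone matrix, with no range condition on the weights. If two of them have the same weights and satisfy $[U_k^{(1)}]^\dagger\ge[U_k^{(2)}]^\dagger$ for all $k$, then their iteration matrices obey $1-\rho(H_2)\le\gamma(A)(1-\rho(H_1))$. The constant $\gamma(A)$ is explicit and equals $1$ when $A\ge0$. We characterize the matrices for which $\rho(H_1)\le\rho(H_2)$ always follows, both under this ordering and under the ordering $V_k^{(1)}\le V_k^{(2)}$. We also characterize the matrices for which the induced splitting is always weak regular. Finally, for every semimonotone matrix, the second ordering compares the largest spectral radii attainable over all choices of weights.
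\end{abstract}

\begin{keyword}
Moore-Penrose inverse; Semimonotone matrix; Proper splitting; Multisplitting; Induced splitting; Comparison theorem.

{\it AMS subject classifications:} 15A09, 65F10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider the linear system
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{equation}
Its least squares solution of minimum norm is $A^\dagger b$, where $A^\dagger$ denotes the Moore-Penrose inverse. Berman and Plemmons \cite{BP} proposed computing this vector from a {\it proper splitting} $A=U-V$, that is, a splitting whose ranges and null spaces satisfy $R(U)=R(A)$ and $N(U)=N(A)$. The scheme
\begin{equation}\label{single}
x^{s+1}=U^\dagger Vx^s+U^\dagger b,\qquad s=0,1,2,\ldots,
\end{equation}
tends to $A^\dagger b$ from every starting vector exactly when the spectral radius $\rho(U^\dagger V)$ is below $1$. The splitting is then called {\it convergent}. In the terminology of \cite{JMP}, a proper splitting is
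\begin{itemize}
\item[(i)] {\it proper regular} if $U^\dagger\ge0$ and $V\ge0$,
\item[(ii)] {\it proper weak regular} if $U^\dagger\ge0$ and $U^\dagger V\ge0$.
\end{itemize}
All inequalities are entrywise. The matrix $A$ is {\it semimonotone} if $A^\dagger\ge0$, and {\it monotone} if it is also nonsingular.

O'Leary and White \cite{OW} introduced multisplittings, which run several splittings in parallel. Climent and Perea \cite{CP} carried the idea over to rectangular matrices. We use the definition in the form given by Giri and Mishra \cite{GM}. A {\it proper weak regular multisplitting} $(U_k,V_k,E_k)_{k=1}^p$ consists of proper weak regular splittings $A=U_k-V_k$ and diagonal $n\times n$ {\it weights} $E_k\ge0$ with $\sum_kE_k=I$. The associated scheme is
\begin{equation}\label{multi}
x^{s+1}=Hx^s+Gb,\qquad H=\sum_{k=1}^pE_kU_k^\dagger V_k,\qquad G=\sum_{k=1}^pE_kU_k^\dagger .
\end{equation}

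Comparison theorems for monotone matrices have a long history; see \cite{W} for a survey. Neumann and Plemmons \cite{NP} and Elsner \cite{E} bounded $\rho(H)$ by the spectral radius of a single splitting. Elsner also showed that $U_1^{-1}\ge U_2^{-1}$ does not order the spectral radii of two weak regular splittings. The ordering is recovered under additional hypotheses on the splittings \cite{CP2,E,MS,S}, or when the spectral radius is replaced by a suitable norm \cite{FS,SSA}. Comparisons of single splittings of rectangular matrices appear in \cite{JMP,M}.

The work closest to ours is \cite{GM}, which its authors continued in \cite{GM2}. We quote the numbering of the arXiv version of \cite{GM}. Let $A$ be semimonotone and suppose that
\begin{equation}\label{range}
R(E_k)\subseteq R(A^\top),\qquad k=1,\ldots,p .
\end{equation}
Theorem 5.5 of \cite{GM} says that $B=A(I-H)^{-1}$ defines a convergent proper weak regular splitting $A=B-C$. Theorems 5.13 and 5.11 of \cite{GM} concern two proper weak regular multisplittings $(U_k^{(t)},V_k^{(t)},E_k)_{k=1}^p$, $t=1,2$, with the same weights. Under \eqref{range} and the further assumption $A\ge0$, they give $\rho(H_1)\le\rho(H_2)$ if, respectively,
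\begin{align}
[U_k^{(1)}]^\dagger&\ge[U_k^{(2)}]^\dagger\quad\text{for all }k,\label{ordU}\\
V_k^{(1)}&\le V_k^{(2)}\quad\text{for all }k.\label{ordV}
\end{align}

These hypotheses are strong. Since the weights add up to $I$, condition \eqref{range} holds only if $A$ has full column rank. Moreover, a non-negative monotone matrix is a permuted diagonal matrix.

In this article $A$ is any nonzero semimonotone matrix, and \eqref{range} is not assumed. Write $A_+$ for the entrywise positive part of $A$, and put
\begin{equation}\label{gamma}
K=A^\dagger A_+,\qquad
\gamma(A)=\begin{cases}\rho(K)&\text{if }A^\dagger A\ge0,\\ \rho(K+K^\top)&\text{otherwise.}\end{cases}
\end{equation}
We show in Theorem \ref{gap} that each of \eqref{ordU} and \eqref{ordV} implies
$$1-\rho(H_2)\le\gamma(A)\,(1-\rho(H_1)).$$
As $\gamma(A)=1$ for $A\ge0$, this contains the two comparison theorems just quoted. We then find necessary and sufficient conditions on $A$ for the conclusion of each of the three theorems of \cite{GM} to hold for all proper weak regular multisplittings (Theorems \ref{inducedcrit}, \ref{critU} and \ref{critV}). For example, let $A$ have full column rank. Then \eqref{ordU} always yields $\rho(H_1)\le\rho(H_2)$ if and only if no row of $A^\dagger$ has a support that is a union of supports of other rows. Lastly, \eqref{ordV} gives a comparison with no constant, for every semimonotone matrix, once each spectral radius is maximized over the weights (Theorem \ref{worst}).

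The article is arranged as follows. Section 2 fixes the notation and describes all proper weak regular splittings of $A$. Section 3 deals with the induced splitting. Section 4 compares multisplittings with given weights, and Section 5 gives comparisons that do not depend on the weights. Section 6 contains the conclusions.

\section{Preliminaries}

From now on $A\in\R^{m\times n}$ is nonzero and semimonotone, and
$$X=A^\dagger\ge0,\qquad S=R(A^\top)=R(X),\qquad P=XA .$$
Thus $P$ is the orthogonal projection onto $S$. The coordinate vectors are $e_i$, the vector of ones is $\one$, and $y\gneq0$ means $y\ge0$ and $y\ne0$. The digraph of a square matrix $Y$ has an arc $(r,i)$ when $Y_{ri}\ne0$, and loops count as cycles. We use the identity $\rho(YZ)=\rho(ZY)$ and the following standard facts without further comment.

\begin{thm}\textnormal{(Chapter 2, \cite{BPbook})}\label{PF}
Let $Y,Y'\ge0$ be square matrices of the same order.
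\begin{itemize}
\item[(a)] $\rho(Y)$ is an eigenvalue with a left eigenvector $y\gneq0$. If $Y$ is irreducible, it is simple and has a positive eigenvector.
\item[(b)] If $y\gneq0$ and $y^\top Y\ge\lambda y^\top$, then $\rho(Y)\ge\lambda$. If $w>0$ and $Yw\le\lambda w$, then $\rho(Y)\le\lambda$.
\item[(c)] $\rho(Y)\ge Y_{ii}$ for all $i$, and $(\lambda I-Y)^{-1}\ge\lambda^{-1}I$ for $\lambda>\rho(Y)$.
\item[(d)] If $Y_{ri}\le Y'_{ri}$ for every arc $(r,i)$ lying on a cycle of $Y$, then $\rho(Y)\le\rho(Y')$.
\end{itemize}
\end{thm}

Part (d) is the monotonicity of the spectral radius, applied to the diagonal blocks of the Frobenius normal form of $Y$.

\begin{thm}\textnormal{(Theorem 1 and Corollary 4, \cite{BP})}\label{BPthm}
Let $A=U-V$ be a proper splitting and $T=U^\dagger V$. Then $I-T$ is nonsingular, $A=U(I-T)$ and $U^\dagger=(I-T)X$. If the splitting is proper weak regular, then $\rho(T)<1$.
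\end{thm}

A proper splitting satisfies $U^\dagger U=P$ and $UU^\dagger=AX$. Hence $T=P-U^\dagger A$ and $PTP=T$. Let $A=U'-V'$ be a second proper splitting, with iteration matrix $T'$. Subtracting $U^\dagger U(I-T')=P-T'$ from $U^\dagger U'(I-T')=P-T$ gives
\begin{equation}\label{difference}
T'-T=W(I-T'),\qquad\text{where }W=U^\dagger(U'-U)=U^\dagger(V'-V).
\end{equation}
Post-multiplying by $X$, we get $U^\dagger-U'^\dagger=WU'^\dagger$. So, for proper weak regular multisplittings with the same weights, \eqref{ordV} implies \eqref{ordU}, and \eqref{ordU} implies $G_1\ge G_2$.

The next lemma builds a splitting from a matrix.

\begin{lem}\label{build}
Let $Y\in\R^{n\times n}$ satisfy $YP=Y$, with $I-Y$ nonsingular. Put $U=A(I-Y)^{-1}$ and $V=U-A$. Then $A=U-V$ is a proper splitting with $U^\dagger=P(I-Y)X$ and $U^\dagger V=PY$. No other proper splitting has the iteration matrix $PY$.
\end{lem}

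\begin{proof}
Clearly $R(U)=R(A)$. Since $Y$ vanishes on $N(A)$, we have $N(U)=(I-Y)N(A)=N(A)$. From $V=UY$ we obtain $U^\dagger V=PY$, and
$$U^\dagger=U^\dagger AX=U^\dagger U(I-Y)X=P(I-Y)X .$$
If a proper splitting $A=\tilde U-\tilde V$ has the iteration matrix $PY$, then $A=\tilde U(I-PY)=\tilde U(I-Y)$. Thus $\tilde U=U$.
\end{proof}

By Theorem \ref{BPthm} and Lemma \ref{build}, the proper weak regular splittings of $A$ correspond one to one, through $T=U^\dagger V$, to the members of
$$\cT=\{T\in\R^{n\times n}:\ T\ge0,\ PTP=T,\ TX\le X,\ \rho(T)<1\}.$$
The possible patterns of these matrices are governed by the row supports $\sigma_i=\{l:X_{il}>0\}$ of $X$.

\begin{dfn}
Write $j\preceq i$ if $\sigma_j\subseteq\sigma_i$, and $j\sim i$ if $\sigma_j=\sigma_i$. Let $\cA$ be the set of $n\times n$ matrices $Y$ such that $Y_{ij}=0$ unless $j\preceq i$. Define the cones
\begin{align*}
\cR_i&=\{v\in S:\ v\ge0,\ v_j=0\text{ unless }j\preceq i\},\\
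\cC_i&=\{u\in S:\ u\ge0,\ u_r=0\text{ unless }i\preceq r\}.
\end{align*}
The index $i$ is called active if $u_iv_i>0$ for some $u\in\cC_i$ and $v\in\cR_i$.
\end{dfn}

The relation $\preceq$ is reflexive and transitive. Therefore $\cA$ is an algebra containing $I$, and it contains the inverse of each of its nonsingular members. The indices on a cycle of a matrix in $\cA$ are all equivalent under $\sim$. Equivalent indices have the same two cones.

\begin{lem}\label{pattern}
\textnormal{(a)} Every $T\in\cT$ lies in $\cA$. Its $i$th row lies in $\cR_i$, and its $j$th column lies in $\cC_j$.

\textnormal{(b)} If $u\in\cC_i$ and $v\in\cR_i$, then $uv^\top X\le\beta X$ for some $\beta>0$. Moreover, $\varepsilon uv^\top\in\cT$ for all small $\varepsilon>0$.
\end{lem}

\begin{proof}
(a) We have $T_{ij}X_{jl}\le(TX)_{il}\le X_{il}$. So $T_{ij}>0$ implies $\sigma_j\subseteq\sigma_i$. The rows and columns of $T$ lie in $S$ because $PTP=T$.

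(b) If $(uv^\top X)_{rl}>0$, then $u_r>0$, and $v_jX_{jl}>0$ for some $j$. Thus $l\in\sigma_j\subseteq\sigma_i\subseteq\sigma_r$, which means $X_{rl}>0$. This gives $\beta$. The conditions defining $\cT$ then hold for small $\varepsilon$.
\end{proof}

The convergence statement below is Theorem 4 of \cite{CP}. We include the short proof.

\begin{lem}\label{basic}
For a proper weak regular multisplitting of $A$, we have $G\ge0$, $H\ge0$, $H\in\cA$, $\rho(H)<1$, and
$$HP=H,\qquad G=(I-H)X,\qquad H=P-GA .$$
The $i$th row of $H$ lies in $\cR_i$.
\end{lem}

\begin{proof}
Let $T_k=U_k^\dagger V_k$. Each row of $H$ is a convex combination of the corresponding rows of the $T_k$, and $U_k^\dagger=(I-T_k)X$. This proves everything except $\rho(H)<1$.

Put $w=X\one$ and $\Omega=\{i:w_i>0\}$. All vectors of $S$ vanish outside $\Omega$, so the rows and columns of $H$ outside $\Omega$ are zero. For $i\in\Omega$, the $i$th row of each $U_k^\dagger$ is nonzero, because $w\in S=R(U_k^\dagger)$. Hence $(Hw)_i=w_i-(G\one)_i<w_i$ on $\Omega$, and so $\rho(H)<1$.
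\end{proof}

All our necessity proofs use one construction. For $T\in\cT$ and an index $i$, let $\cM(T,i)$ be the multisplitting with $p=2$ that gives the weight $e_ie_i^\top$ to the splitting belonging to $T$, and the weight $I-e_ie_i^\top$ to the splitting $A=A-0$. It is proper weak regular, and
\begin{equation}\label{onerow}
H=e_ie_i^\top T,\qquad\rho(H)=T_{ii}.
\end{equation}

\section{The induced splitting}

The iteration matrix of a proper splitting has its range in $S$, but $H$ need not. The following result shows that $PH$ takes its place when \eqref{range} is dropped.

\begin{thm}\label{induced}
Let $(U_k,V_k,E_k)_{k=1}^p$ be a proper weak regular multisplitting of a semimonotone matrix $A$. Put $B=A(I-H)^{-1}$ and $C=B-A$. Then $A=B-C$ is a convergent proper splitting with
$$B^\dagger=PG,\qquad B^\dagger C=PH,\qquad\rho(B^\dagger C)=\rho(H).$$
It is the only proper splitting with the iteration matrix $PH$. If $x^s$ are the iterates of \eqref{multi}, then $Px^s$ are the iterates of \eqref{single} for this splitting, started at $Px^0$.
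\end{thm}

\begin{proof}
By Lemma \ref{basic}, we may apply Lemma \ref{build} with $Y=H$. Further, $\rho(PH)=\rho(HP)=\rho(H)<1$ and $Px^{s+1}=PH(Px^s)+PGb$.
\end{proof}

We call $A=B-C$ the {\it induced splitting}. To decide when it is weak regular, let $Z$ be the set of indices $i$ such that some $T\in\cT$ has a nonzero $i$th row. This set depends only on $A$.

\begin{thm}\label{inducedcrit}
For a semimonotone matrix $A$, the following are equivalent.
\begin{itemize}
\item[(i)] Every proper weak regular multisplitting of $A$ induces a proper weak regular splitting.
\item[(ii)] $Pe_i\ge0$ for every $i\in Z$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (i). Let $i\in Z$, and choose $T\in\cT$ with $e_i^\top T\ne0$. For $\cM(T,i)$ we have $0\le B^\dagger C=(Pe_i)(e_i^\top T)$. Hence $Pe_i\ge0$.

Assume (ii), and let $i\in Z$. Some column $u$ of a member of $\cT$ has $u_i>0$. This column vanishes outside $Z$, so
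$$u=Pu=\sum_{j\in Z}u_jPe_j\ge u_iPe_i\ge0 .$$
Thus $Pe_i$ also vanishes outside $Z$.

Now take any proper weak regular multisplitting. The rows of $H$ outside $Z$ are zero. Therefore $PH=\sum_{i\in Z}Pe_ie_i^\top H$ is non-negative, and its rows outside $Z$ are zero. For $i\in Z$, the $i$th row of $PG$ is $(Pe_i)^\top G\ge0$. For $i\notin Z$, the $i$th row of $PG=X-PHX$ is that of $X$. So $PG\ge0$, and (i) follows from Theorem \ref{induced}.
\end{proof}

Theorems 5.5 and 5.7 of \cite{GM} are the case $P=I$ of parts (a) and (b) below.

\begin{cor}\label{inducedcor}
Consider the proper weak regular multisplittings of a semimonotone matrix $A$.
\begin{itemize}
\item[(a)] If $A^\dagger A\ge0$, every induced splitting is proper weak regular.
\item[(b)] If $A\ge0$, every induced splitting is proper regular.
\item[(c)] If $A^\dagger>0$, the condition in \textnormal{(a)} is also necessary.
\end{itemize}
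\end{cor}

\begin{proof}
Part (a) is immediate. If $A\ge0$, then $P=XA\ge0$ and $C=A(I-H)^{-1}H\ge0$. If $X>0$, then $w=X\one$ is positive and lies in $\cC_1\cap\cR_1$. By Lemma \ref{pattern}, $\varepsilon ww^\top\in\cT$ for small $\varepsilon>0$, so $Z$ contains every index.
\end{proof}

The next example shows that the condition in Theorem \ref{inducedcrit} can fail.

\begin{ex}
Let $A=\begin{pmatrix}1&5&-4\\1&-4&5\end{pmatrix}$. Then
$$X=\frac19\begin{pmatrix}3&3\\2&1\\1&2\end{pmatrix}>0,\qquad
P=\frac13\begin{pmatrix}2&1&1\\1&2&-1\\1&-1&2\end{pmatrix}.$$
For $u=(1,1,0)^\top$, the matrix $T=\frac14uu^\top$ lies in $\cT$. The splitting induced by $\cM(T,2)$ has $B^\dagger C=\frac1{12}(1,2,-1)^\top(1,1,0)$, which has negative entries.
\end{ex}

\section{Comparison of proper multisplittings}

In this section, $H_t$ and $G_t$, $t=1,2$, belong to two proper weak regular multisplittings of $A$. We begin with the main comparison result. In it, the two multisplittings may have different weights and different numbers of splittings.

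\begin{thm}\label{gap}
Let $A$ be semimonotone, and let $\gamma(A)$ be given by \eqref{gamma}. If two proper weak regular multisplittings of $A$ satisfy $G_2\le\alpha G_1$ for some $\alpha>0$, then
\begin{equation}\label{gapineq}
1-\rho(H_2)\le\alpha\,\gamma(A)\,(1-\rho(H_1)).
\end{equation}
In particular, $\rho(H_1)\le\rho(H_2)<1$ if $\alpha\gamma(A)\le1$. If the weights are the same and \eqref{ordU} or \eqref{ordV} holds, then \eqref{gapineq} holds with $\alpha=1$.
\end{thm}

\begin{proof}
Put $\tau=1-\rho(H_1)>0$. There is a vector $y\in S$ with $y\gneq0$ and $y^\top H_1=\rho(H_1)y^\top$. Indeed, if $\rho(H_1)>0$, then any non-negative left eigenvector for $\rho(H_1)$ lies in $S$, since $H_1P=H_1$. If $\rho(H_1)=0$, take for $y^\top$ the last nonzero term of the sequence $w^\top,w^\top H_1,w^\top H_1^2,\ldots$, where $w=X\one$.

Let $M=\alpha G_1A_+\ge0$. Lemma \ref{basic} gives
\begin{equation}\label{key1}
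H_2=P-G_2A\ge P-G_2A_+\ge P-M
\end{equation}
and
\begin{equation}\label{key2}
y^\top M=\alpha\,y^\top(I-H_1)XA_+=\alpha\tau\,y^\top K .
\end{equation}

We first prove the bound with $\rho(K+K^\top)$. The matrix $Q=(P-M-M^\top)_+$ is symmetric. By \eqref{key1} and $H_2\ge0$, it satisfies $0\le Q\le H_2$. Using $y\ge0$, $Py=y$ and \eqref{key2}, we obtain
\begin{align*}
\rho(H_2)\ge\rho(Q)\ge\frac{y^\top Qy}{y^\top y}
&\ge1-\frac{2\,y^\top My}{y^\top y}\\
&=1-\alpha\tau\,\frac{y^\top(K+K^\top)y}{y^\top y}\ge1-\alpha\tau\,\rho(K+K^\top).
\end{align*}

Now suppose that $P\ge0$. We use the known structure of such a projection (see \cite{F}). Being symmetric, $P$ is permutationally similar to a direct sum of irreducible projections and zero blocks. By Theorem \ref{PF}(a), each irreducible projection has the form $aa^\top$ with a positive unit vector $a$. Hence $P=\Phi\Phi^\top$ with $\Phi\ge0$ and $\Phi^\top\Phi=I$.

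For an $n\times n$ matrix $Y$, write $\hat Y=\Phi^\top Y\Phi$. Then $\rho(\hat Y)=\rho(YP)=\rho(PY)$. Since $H_2P=H_2$ and $PK=K$, we get $\rho(\hat H_2)=\rho(H_2)$ and $\rho(\hat K)=\rho(K)$. The vector $\eta=\Phi^\top y$ satisfies $y=\Phi\eta$ and $\eta\gneq0$. Relations \eqref{key1} and \eqref{key2} become
$$\hat H_2\ge I-\hat M,\qquad\eta^\top\hat M=\alpha\tau\,\eta^\top\hat K,$$
where $\hat H_2$, $\hat M$ and $\hat K$ are non-negative. For every index $j$, we have $1-\rho(H_2)\le1-(\hat H_2)_{jj}\le\hat M_{jj}$. Therefore
$$(1-\rho(H_2))\,\eta_j\le\eta_j\hat M_{jj}\le(\eta^\top\hat M)_j=\alpha\tau\,(\eta^\top\hat K)_j .$$
Theorem \ref{PF}(b) now yields $1-\rho(H_2)\le\alpha\tau\rho(K)$.

The last assertion holds because each of \eqref{ordU} and \eqref{ordV} implies $G_2\le G_1$.
\end{proof}

If $A\ge0$, then $K=P\ge0$ and $\gamma(A)=1$. This gives Theorems 5.11 and 5.13 of \cite{GM} in any rank, together with a strict form.

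\begin{cor}\label{nonneg}
Let $A$ be non-negative and semimonotone. If two proper weak regular multisplittings of $A$ satisfy $G_2\le\alpha G_1$ with $0<\alpha\le1$, then
$$\rho(H_1)\le1-\alpha+\alpha\rho(H_1)\le\rho(H_2)<1 .$$
The first inequality is strict if $\alpha<1$.
\end{cor}

We next determine exactly when the factor $\gamma(A)$ can be removed.

\begin{thm}\label{critU}
For a semimonotone matrix $A$, the following are equivalent.
\begin{itemize}
\item[(i)] $\rho(H_1)\le\rho(H_2)$ for any two proper weak regular multisplittings of $A$ with $G_1\ge G_2$.
\item[(ii)] $\rho(H_1)\le\rho(H_2)$ for any two proper weak regular multisplittings of $A$ that have the same weights and satisfy \eqref{ordU}.
\item[(iii)] For each active index $i$, there is a vector $c\ge0$ in $\R^m$ such that $v^\top Xc=v_i$ for all $v\in\cR_i$.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (i) implies (ii).

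Assume (ii), and suppose that (iii) fails at an active index $i$. Let $L=\cR_i-\cR_i$ be the span of $\cR_i$. Then $e_i$ is outside the polyhedral cone $\{Xc:c\ge0\}+L^\perp$. By Farkas' lemma, some $z\in L$ satisfies $z^\top X\ge0$ and $z_i<0$. Write $z=v'-v$ with $v,v'\in\cR_i$, and choose $u\in\cC_i$ with $u_i>0$.

For small $\varepsilon>0$, the matrices $T=\varepsilon uv^\top$ and $T'=\varepsilon uv'^\top$ lie in $\cT$. Their splittings satisfy
$$U^\dagger-U'^\dagger=(T'-T)X=\varepsilon uz^\top X\ge0 .$$
So $\cM(T,i)$ and $\cM(T',i)$ satisfy \eqref{ordU}. But \eqref{onerow} gives $\rho(H_1)-\rho(H_2)=-\varepsilon u_iz_i>0$, contrary to (ii).

Assume (iii), and let $G_1\ge G_2$. By Lemma \ref{basic}, $H_1X\le H_2X$. Let $(r,i)$ be an arc on a cycle of $H_1$, and let $(i,j)$ be the next arc of that cycle. Then $r\sim i\sim j$.

The $r$th row of $H_1$ lies in $\cR_r=\cR_i$ and has a positive $i$th entry. Since $(H_1)_{ij}>0$, some $T\in\cT$ has $T_{ij}>0$. Its $j$th column lies in $\cC_j=\cC_i$ and has a positive $i$th entry. Thus $i$ is active. Take $c$ as in (iii). The $r$th rows of $H_1$ and $H_2$ both lie in $\cR_i$, so
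$$(H_1)_{ri}=e_r^\top H_1Xc\le e_r^\top H_2Xc=(H_2)_{ri}.$$
Now (i) follows from Theorem \ref{PF}(d).
\end{proof}

In two important cases the criterion becomes very simple. The first one includes all monotone matrices.

\begin{cor}\label{corU}
Let $A$ be semimonotone.
\begin{itemize}
\item[(a)] If $A$ has full column rank, the statements of Theorem \ref{critU} hold if and only if no $\sigma_i$ is a union of sets $\sigma_j$ with $j\ne i$.
\item[(b)] If $A^\dagger>0$, they hold if and only if $A$ has rank one.
\end{itemize}
\end{cor}

\begin{proof}
(a) Here $S=\R^n$. Every index is active, and $\cR_i$ is generated by the $e_j$ with $j\preceq i$. So (iii) asks for $c\ge0$ with $(Xc)_i=1$ and with $(Xc)_j=0$ whenever $j\preceq i$ and $j\ne i$. Such a $c$ exists exactly when some $l\in\sigma_i$ belongs to none of these $\sigma_j$.

(b) Now $\cR_i$ and $\cC_i$ contain all columns of $X$. So every index is active, and $\cR_i$ spans $S$. Then (iii) says that $Pe_i=Xc$ for some $c\ge0$. We have $Pe_i\ne0$, because $S$ contains a positive vector. Hence (iii) forces $P>0$, and a positive projection has rank one. Conversely, if $X>0$ has rank one, then $A$ is a positive multiple of $X^\top$, and Corollary \ref{nonneg} applies.
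\end{proof}

The ordering \eqref{ordV} is stronger than \eqref{ordU}, and it has its own criterion.

\begin{thm}\label{critV}
For a semimonotone matrix $A$, the following are equivalent.
\begin{itemize}
\item[(i)] $\rho(H_1)\le\rho(H_2)$ for any two proper weak regular multisplittings of $A$ that have the same weights and satisfy \eqref{ordV}.
\item[(ii)] For each index $i$ that admits a vector $u\in\cC_i$ with $u_i>0$ and $Au\ge0$, we have $v^\top Te_i\le v_i$ for all $v\in\cR_i$ and all $T\in\cT$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (ii). Let $T,T'\in\cT$ belong to splittings with $\Delta=V'-V\ge0$. By Theorem \ref{PF}(d), it is enough to prove $T_{ri}\le T'_{ri}$ whenever $r\sim i$.

By \eqref{difference}, the matrix $W=U^\dagger\Delta\ge0$ equals $(T'-T)(I-T')^{-1}$, so it lies in $\cA$. As $WP=W$, its $r$th row $v^\top$ lies in $\cR_r=\cR_i$. Moreover,
$$T'_{ri}-T_{ri}=v_i-v^\top T'e_i .$$
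A product $v_jT'_{ji}$ can be nonzero only if $i\preceq j\preceq r$, that is, if $j\sim i$. So the right side is zero unless $v_j>0$ for some $j\sim i$.

For such a $j$, put $u=X\Delta e_j$. The matrix $X\Delta=(I-T)^{-1}W$ lies in $\cA$ and satisfies $X\Delta\ge W$. Hence $u\in\cC_j=\cC_i$ and $u_r\ge v_j>0$. Since $\Delta e_j\ge0$ and $\sigma_r=\sigma_i$, we also have $u_i>0$. Finally, $Au=\Delta e_j\ge0$, because $R(\Delta)\subseteq R(A)$. So (ii) applies and gives $T'_{ri}\ge T_{ri}$.

Conversely, suppose that (ii) fails. Then there are $u\in\cC_i$, $v\in\cR_i$ and $T_0\in\cT$ with
$$u_i>0,\qquad d=Au\ge0,\qquad v^\top T_0e_i>v_i .$$
Put $T'=(1-\delta)T_0+\delta^2uv^\top$. For small $\delta>0$, we have $\rho(T')<1$ and $v^\top T'e_i>v_i$. By Lemma \ref{pattern}(b), we also have
$$(I-T')X=(1-\delta)(I-T_0)X+\delta X-\delta^2uv^\top X\ge\tfrac{\delta}{2}X .$$
Fix such a $\delta$, so that $T'\in\cT$. Since $u=Xd$, the vector $z=(I-T')u\in S$ satisfies $\frac\delta2u\le z\le u$.

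For small $\varepsilon\in(0,\delta^2]$, put $T=T'-\varepsilon zv^\top(I-T')$. Then $T\ge T'-\varepsilon uv^\top\ge0$, $PTP=T$ and $\rho(T)<1$. The identity
$$I-T=(I+\varepsilon zv^\top)(I-T')$$
shows that $(I-T)X\ge0$. Hence $T\in\cT$. The same identity gives $U=U'(I-\varepsilon'zv^\top)$, where $\varepsilon'=\varepsilon/(1+\varepsilon v^\top z)>0$. As $U'z=Au=d$, we obtain $V'-V=\varepsilon'dv^\top\ge0$. Thus $\cM(T,i)$ and $\cM(T',i)$ satisfy \eqref{ordV}, while
$$\rho(H_1)-\rho(H_2)=T_{ii}-T'_{ii}=\varepsilon z_i\,(v^\top T'e_i-v_i)>0 .$$
So (i) fails.
\end{proof}

\begin{cor}\label{corV}
Let $A$ be semimonotone with full column rank. The statements of Theorem \ref{critV} fail if and only if there are indices $i\ne j$ with $\sigma_i=\sigma_j$, and a vector $u\in\cC_i$ with $u_i>0$ and $Au\ge0$. In particular, they hold if the rows of $A^\dagger$ have pairwise different supports.
\end{cor}

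\begin{proof}
If $j\sim i$ and $j\ne i$, then $v=e_j$ and $T=\varepsilon e_je_i^\top$, with $\varepsilon>0$ small, violate the inequality in (ii). If no other index is equivalent to $i$, then $v^\top Te_i=v_iT_{ii}\le v_i$ for all $v\in\cR_i$ and $T\in\cT$.
\end{proof}

The following example shows that the two criteria differ, and that neither requires $A\ge0$.

\begin{ex}
Consider the monotone matrices $A_1$ and $A_2$ with
$$A_1^{-1}=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},\qquad
A_2^{-1}=\begin{pmatrix}1&1&0\\0&1&1\\1&1&1\end{pmatrix}.$$
Both $A_1$ and $A_2$ have negative entries. For $A_1$, each of \eqref{ordU} and \eqref{ordV} always implies $\rho(H_1)\le\rho(H_2)$. For $A_2$, the supports are different but $\sigma_3=\sigma_1\cup\sigma_2$. So \eqref{ordV} always implies this inequality, whereas \eqref{ordU} does not.
\end{ex}

We close the section with nonsingular $M$-matrices, that is, monotone matrices with non-positive off-diagonal entries. For them, Theorem \ref{gap} can be tested against an explicit lower bound.

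\begin{cor}\label{Mmatrix}
Let $A$ be a nonsingular $M$-matrix with diagonal part $D$, and let $J=I-D^{-1}A$.
\begin{itemize}
\item[(a)] $\gamma(A)=1/(1-\rho(J))$.
\item[(b)] For each $i$, there are two multisplittings of $A$ by regular splittings that have the same weights, satisfy \eqref{ordV}, and give
$$1-\rho(H_2)=A_{ii}(A^{-1})_{ii}\,(1-\rho(H_1)).$$
\item[(c)] The statements of Theorem \ref{critU}, and likewise those of Theorem \ref{critV}, hold if and only if $A$ is permutationally similar to a triangular matrix.
\end{itemize}
\end{cor}

\begin{proof}
We have $A_+=D$, $J\ge0$ and $\rho(J)<1$. Thus $K=A^{-1}D=\sum_{s\ge0}J^s$, which proves (a).

For (b), take $V=(D-A)e_ie_i^\top$ and $V'=D-A$, so that $0\le V\le V'$. Both splittings are regular, because a matrix with non-positive off-diagonal entries that dominates $A$ is again a nonsingular $M$-matrix \cite[Chapter 6]{BPbook}. From $A^{-1}V=(K-I)e_ie_i^\top$ we get
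$$T=(I+A^{-1}V)^{-1}A^{-1}V=A^{-1}V/K_{ii}.$$
Hence $T_{ii}=1-1/K_{ii}$, while $T'=J$ has a zero diagonal. Since $K_{ii}=A_{ii}(A^{-1})_{ii}$, the multisplittings $\cM(T,i)$ and $\cM(T',i)$ prove (b).

If $J$ has no cycle, then $\gamma(A)=1$, and Theorem \ref{gap} gives both comparisons. If $i$ lies on a cycle of $J$, then $K_{ii}>1$, and (b) refutes both. This proves (c).
\end{proof}

\begin{ex}\label{twobytwo}
Let $A=\begin{pmatrix}1&-a\\-a&1\end{pmatrix}$ with $0<a<1$. Then $\gamma(A)=1/(1-a)$. The construction above gives $\rho(H_1)=a^2$ and $\rho(H_2)=0$, so that
$$\frac{1-\rho(H_2)}{1-\rho(H_1)}=\frac{\gamma(A)}{1+a}>\frac{\gamma(A)}2 .$$
For these matrices, $\gamma(A)$ is therefore within a factor of $2$ of the best constant in \eqref{gapineq}. Letting $a\to1$ shows that no constant independent of $A$ will do.
\end{ex}

\section{Comparisons independent of the weights}

Example \ref{twobytwo} shows that decreasing the matrices $V_k$ can slow down a multisplitting with fixed weights. We now show that it cannot worsen the rate that is guaranteed for all weights.

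\begin{dfn}
Let $\cF$ be a finite family of proper weak regular splittings of $A$. Then $\bar\rho(\cF)$ denotes the largest value of $\rho(H)$ over the finitely many choices of weights with entries in $\{0,1\}$.
\end{dfn}

By Lemma \ref{basic}, $\bar\rho(\cF)<1$. The next lemma belongs to the known theory of non-negative matrices whose rows are chosen independently \cite{BN,NeP}. Its proof is the usual policy improvement argument.

\begin{lem}\label{common}
Let $T_1,\ldots,T_p$ be the iteration matrices of $\cF$. For every $\lambda>\bar\rho(\cF)$, there is a vector $w>0$ with $T_kw\le\lambda w$ for all $k$.
\end{lem}

\begin{proof}
Among the matrices $H$ with weights in $\{0,1\}$, choose one that maximizes $\one^\top(\lambda I-H)^{-1}\one$. Put $w=(\lambda I-H)^{-1}\one>0$.

Suppose that $\beta=(T_kw)_i-(Hw)_i>0$ for some $k$ and $i$. Let $H'$ be obtained from $H$ by replacing its $i$th row with that of $T_k$. Then $(\lambda I-H')w=\one-\beta e_i$, and so
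$$(\lambda I-H')^{-1}\one=w+\beta(\lambda I-H')^{-1}e_i\gneq w .$$
This contradicts the choice of $H$. Hence $T_kw\le Hw\le\lambda w$ for all $k$.
\end{proof}

Such a vector satisfies $Hw\le\lambda w$ for every choice of weights. So $\bar\rho(\cF)$ is the maximum of $\rho(H)$ over all weights. Moreover, each step of \eqref{multi} multiplies the error $x^s-A^\dagger b$ by $H$, and $H$ has norm at most $\lambda$ with respect to $\|x\|_w=\max_i|x_i|/w_i$. Thus $\bar\rho(\cF)$ is also the worst asymptotic convergence factor when the weights may change at every step.

\begin{thm}\label{worst}
Let $\cF_1$ and $\cF_2$ be finite families of proper weak regular splittings of a semimonotone matrix $A$, and let $0<\alpha\le1$. Suppose that for each splitting $U-V$ in $\cF_1$ there is a splitting $U'-V'$ in $\cF_2$ with $U^\dagger V\le\alpha U^\dagger V'$. This holds, in particular, if $V\le\alpha V'$. Then
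$$\frac{\bar\rho(\cF_1)}{1-\bar\rho(\cF_1)}\le\alpha\,\frac{\bar\rho(\cF_2)}{1-\bar\rho(\cF_2)} .$$
In particular, \eqref{ordV} implies $\bar\rho(\cF_1)\le\bar\rho(\cF_2)<1$ for the two underlying families.
\end{thm}

\begin{proof}
Take $\lambda$ with $\bar\rho(\cF_2)<\lambda<1$, and let $w>0$ be given by Lemma \ref{common} for $\cF_2$. Let $T$ be an iteration matrix of $\cF_1$, and let $T'$ be that of the associated splitting in $\cF_2$. The matrix $W$ in \eqref{difference} satisfies
$$W=U^\dagger V'-T\ge(\alpha^{-1}-1)T\ge0 .$$
Since $w-T'w\ge(1-\lambda)w$, we obtain
$$Tw=T'w-W(w-T'w)\le\lambda w-(1-\lambda)(\alpha^{-1}-1)Tw .$$
Thus $Tw\le\mu w$, where $\mu=\alpha\lambda/(1-\lambda+\alpha\lambda)<1$. This holds for every iteration matrix of $\cF_1$, so $\bar\rho(\cF_1)\le\mu$. Now $\mu/(1-\mu)=\alpha\lambda/(1-\lambda)$, and the result follows on letting $\lambda$ decrease to $\bar\rho(\cF_2)$.
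\end{proof}

The bound is attained for $A=(1)$, $V'=(t)$ and $V=(\alpha t)$ with $t>0$. When $\alpha=1$, $A$ is monotone and $\cF_2$ is a single splitting, it is an upper bound of the kind obtained in \cite{E,NP}.

Our last result removes \eqref{range} and the assumption on row sums from Theorem 5.9 of \cite{GM}. It also relaxes the regularity of the bounding splitting. The proof adapts the familiar comparison of splittings of different types \cite{CP2,W}.

\begin{thm}\label{sandwich}
Let $(U_k,V_k,E_k)_{k=1}^p$ be a proper weak regular multisplitting of a semimonotone matrix $A$. Let $A=U-V$ be a proper splitting with $VU^\dagger\ge0$.
\begin{itemize}
\item[(i)] If $U_k^\dagger\ge U^\dagger$ for all $k$, then $\rho(H)\le\rho(U^\dagger V)$.
\item[(ii)] If $U_k^\dagger\le U^\dagger$ for all $k$, then $\rho(H)\ge\rho(U^\dagger V)$.
\end{itemize}
\end{thm}

\begin{proof}
Put $F=VU^\dagger\ge0$, so that $\rho(F)=\rho(U^\dagger V)$. We have $XF=X-U^\dagger$ and $HX=X-G$.

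In case (i), $HX\le XF$. By induction, $0\le H^sX\le XF^s$ for $s\ge1$. As $H^s=H^sXA$, the formula $\rho(Y)=\lim_s\|Y^s\|^{1/s}$ gives $\rho(H)\le\rho(F)$.

In case (ii), the same induction gives $0\le XF^s\le H^sX$. As $F^s=AXF^s$, we get $\rho(F)\le\rho(H)$.
\end{proof}

\section{Conclusions}

Every proper weak regular multisplitting of a semimonotone matrix induces a convergent proper splitting with the same spectral radius. Theorem \ref{inducedcrit} identifies the matrices for which this splitting is always weak regular. For two such multisplittings with the same weights, either of the orderings \eqref{ordU} and \eqref{ordV} compares the quantities $1-\rho(H_t)$ up to the factor $\gamma(A)$, with no assumption on the rank of $A$ or the signs of its entries. Theorems \ref{critU} and \ref{critV} tell exactly when this factor can be replaced by $1$. Under \eqref{ordV}, the worst convergence factors over all weights are always ordered. We have not determined the smallest possible factor in \eqref{gapineq} for a general matrix $A$.

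\end{document}
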